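# Global maximization of transposable regularized covariance likelihoods with sparse penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transposable regularized covariance models estimate the row and column covariances of one data matrix by penalizing both inverses. Allen and Tibshirani showed that the penalized likelihood has a unique global maximizer when both penalties are of type $L_2$. We show that a single $L_2$ penalty is enough if it is placed on the longer side of the matrix. The other penalty may be the $L_1$ norm or any coercive convex function. The profile likelihood is then strictly concave, and coordinate-wise maximization converges to the global maximizer from every start. For an $n\times p$ matrix with $n>p$, each sweep multiplies the error in Stein's loss by at most $p/n$. The condition is sharp. For every other assignment of $L_1$ and $L_2$ penalties, uniqueness fails in all dimensions $n,p\ge2$, and approximating the maximum is NP-hard at every fixed aspect ratio.

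## 1. Introduction

In a matrix of gene expression levels or customer ratings, both the rows and the columns may be dependent. The two sides often call for different treatment. With thousands of genes and a few dozen tissues, for example, one may want a sparse graph for the tissues and only a stable, dense covariance estimate for the genes. The transposable regularized covariance model (TRCM) of Allen and Tibshirani (2010) allows this. It combines a matrix-variate normal likelihood with an $L_1$ or $L_2$ penalty on each of the two concentration matrices.

The penalized likelihood is not jointly concave, so the fitted graph could depend on where the algorithm starts. Theorem 1 of Allen and Tibshirani (2010) gives a unique global maximizer for two $L_2$ penalties, in terms of the singular value decomposition of the data. That choice produces no sparsity. For the three choices that do, they obtain convergence to a stationary point and caution that there may be many such points.

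We determine exactly which choices have a unique solution. The answer depends on the shape of the matrix: uniqueness holds for all data and penalty parameters if and only if a side of maximal length carries an $L_2$ penalty. In that case the estimation problem is equivalent to a convex program, and the usual algorithm solves it at an explicit rate. In all other cases, even approximating the maximum to a fixed accuracy per matrix entry is NP-hard.

Section 2 reviews the model and earlier guarantees. Section 3 presents the positive results, and Section 4 treats the remaining penalties. Section 5 discusses the scope of the results. Complete proofs are in the Supplementary Materials at the end of the paper.

## 2. Transposable regularized covariance models and earlier guarantees

Let $X\in\mathbb R^{n\times p}$ have mean zero, row covariance $\Sigma$ and column covariance $\Delta$, so that $\operatorname{vec}(X)$ has covariance $\Omega=\Delta\otimes\Sigma$. Transposing if necessary, **we assume throughout that $n\ge p$**. With $A=\Sigma^{-1}\succ0$ and $B=\Delta^{-1}\succ0$, the penalized log-likelihood is
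$$
\ell(A,B)=\frac p2\log|A|+\frac n2\log|B|-\frac12\operatorname{tr}(AXBX^T)-\rho_r\|A\|_{q_r}^{q_r}-\rho_c\|B\|_{q_c}^{q_c}. \tag{1}
$$
Here $\rho_r,\rho_c>0$, $q_r,q_c\in\{1,2\}$ and $\|A\|_q^q=\sum_{i,j}|A_{ij}|^q$. The penalty type is written $L_{q_r}{:}L_{q_c}$. A point is *stationary* if each block of parameters maximizes $\ell$ given the others. Since $\ell$ is concave in each block, every local maximizer is stationary.

Global results obtained since Allen and Tibshirani (2010) rest mainly on geodesic convexity [Wiesel (2012)]. For the unpenalized likelihood, Drton, Kuriki and Hoff (2021) and Derksen and Makam (2021) study how many replicates give a unique maximizer, and Franks et al. (2021) prove fast convergence of coordinate-wise maximization given enough replicates. Tang and Allen (2021) prove global convergence for a multiplicative Frobenius penalty. The entrywise $L_1$ norm is not geodesically convex in general, so these arguments do not cover it.

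For $L_1$ penalties, Tsiligkaridis, Hero and Zhou (2013) study convergence to local optima with replicated data. They and Yin and Li (2012) also give statistical error bounds. Zhou (2014) estimates both graphs from a single matrix by replacing (1) with two separate convex problems. We know of no earlier global guarantee for (1) that permits an $L_1$ penalty and arbitrary data, and of no earlier hardness result.

## 3. Parameter estimation with an $L_2$ penalty on the longer side

In this section $q_r=2$, and the last term of (1) is replaced by $-Q(B)$. We call $Q$ *admissible* if it is convex and lower semicontinuous on the positive definite cone, takes values in $(-\infty,\infty]$, is finite somewhere, and satisfies $Q(B)\ge c\operatorname{tr}B-c'$ for some $c>0$ and $c'$. The $L_1$, $L_2$, elastic net and group penalties are admissible when they include the diagonal. They remain so if closed convex constraints, such as a prescribed pattern of zeros, are added.

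### 3.1. Covariance estimation

For fixed $B$, the maximizer over $A$ is the familiar ridge estimate
$$
\hat A(B)=2p\Big[XBX^T+\big\{(XBX^T)^2+16p\rho_r I\big\}^{1/2}\Big]^{-1}. \tag{2}
$$
Substituting it into $\ell$ leaves a concave problem.

**Theorem 1.** *Let $n\ge p$, $q_r=2$ and $Q$ be admissible. For every $X$ and $\rho_r>0$, the function*
$$
B\longmapsto \ell(\hat A(B),B)-\frac{n-p}{2}\log|B|
$$
*is strictly concave on the set where $Q$ is finite. The profile likelihood $\ell(\hat A(B),B)$ is therefore strictly concave, and it has a unique maximizer $B^*$. With $A^*=\hat A(B^*)$, the pair $(A^*,B^*)$ is the unique global maximizer of $\ell$ and its only stationary point.*

*Proof.* See Supplementary Materials, Section S1.

For $Q(B)=\rho_c\|B\|_F^2$, this is the maximizer that Allen and Tibshirani compute in closed form. In general its eigenvectors are not the singular vectors of $X$. Our proof writes the negative profile likelihood as a maximum of convex functions. Their convexity is that of Gaussian mutual information as a function of the noise covariance [Diggavi and Cover (2001)].

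### 3.2. Mean estimation

The full TRCM has mean $M=\nu\mathbf 1^T+\mathbf 1\mu^T$, and $X-M$ takes the place of $X$ in (1). Let $X_c$ denote $X$ with its column means removed.

**Proposition 1.** *Under the assumptions of Theorem 1, the penalized log-likelihood in $(M,A,B)$ has exactly one stationary point, which is the global maximizer. It satisfies*
$$
X-M=X_c\Big(I-\frac{B\mathbf 1\mathbf 1^T}{\mathbf 1^TB\mathbf 1}\Big).
$$

*Proof.* See Supplementary Materials, Section S2.

The row means are thus averages with weights proportional to $B\mathbf 1$. They reduce to ordinary averages when $\mathbf 1$ is an eigenvector of $B$, which need not happen under an $L_1$ penalty.

### 3.3. Algorithm and computational considerations

We return to a fixed mean. Algorithm 1 is the block coordinate method of Allen and Tibshirani (2010). For an $L_1$ penalty, Step 3 is a graphical lasso problem [Friedman, Hastie and Tibshirani (2008)].

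> **Algorithm 1.** Coordinate-wise maximization
> 1. Choose any $B^{(0)}\succ0$ and set $t=1$.
> 2. Set $A^{(t)}=\hat A(B^{(t-1)})$.
> 3. Let $B^{(t)}$ maximize $\ell(A^{(t)},\cdot)$.
> 4. Increase $t$ and return to Step 2.

We measure error by Stein's loss, $D(B,B')=\operatorname{tr}(B'^{-1}B)-\log|B'^{-1}B|-p$, and write $D_t=D(B^*,B^{(t)})$.

**Theorem 2.** *Under the assumptions of Theorem 1, the iterates converge to $(A^*,B^*)$, and for all $t\ge1$,*
$$
D_t\le\Big(\frac pn\Big)^tD_0,\qquad
\ell(A^*,B^*)-\ell(A^{(t)},B^{(t)})\le\frac{pD_0}{2\sum_{j=0}^{t-1}(n/p)^j}.
$$
*For $L_2{:}L_1$ penalties, the start $B^{(0)}=\frac n{2\rho_c}I$ gives $D_0\le p\Lambda_0$, where*
$$
\Lambda_0=\log\Big(1+\frac{\|X\|_F^2}{4\rho_c\sqrt{p\rho_r}}\Big).
$$

*Proof.* See Supplementary Materials, Section S3.

The contraction factor does not depend on the data or the penalties. With $L_2{:}L_1$ penalties, $\lceil\Lambda_0/(2\delta)\rceil$ sweeps (and at least one) bring $\ell$ within $\delta np$ of its maximum, even if $n=p$. For fixed $n/p>1$, the number of sweeps is logarithmic in $1/\delta$.

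The passage from Theorem 1 to these rates follows the analysis of Bregman gradient methods by Bauschke, Bolte and Teboulle (2017) and Lu, Freund and Nesterov (2018). Faust, Fawzi and Saunderson (2023) develop the corresponding view of difference-of-convex algorithms.

## 4. Parameter estimation with the remaining penalties

Theorem 1 covers $q_r=2$ and, by transposition, square matrices with $q_c=2$. This leaves $L_1{:}L_1$ penalties, and $L_1{:}L_2$ penalties with $n>p$.

### 4.1. Uniqueness

**Theorem 3.** *Fix $n\ge p\ge2$ and $q_r,q_c\in\{1,2\}$. The following are equivalent.*

*(a) Either $q_r=2$, or $n=p$ and $q_c=2$.*

*(b) For all $X$ and $\rho_r,\rho_c>0$, the function (1) has exactly one stationary point.*

*(c) For all $X$ and $\rho_r,\rho_c>0$, all global maximizers of (1) give the same $\Omega=\Delta\otimes\Sigma$.*

*Proof.* See Supplementary Materials, Section S4.

Part (c) shows that the failure affects the fitted distribution, and is more than a rescaling of the two factors. Data of rank one suffice. In our example for $n>p$, one global maximizer has an empty row graph and another has a complete row graph.

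### 4.2. Computational complexity

The same condition governs the cost of maximization.

**Theorem 4.** *Fix a rational $\gamma\ge1$. Take $L_1{:}L_1$ penalties, or take $L_1{:}L_2$ penalties and $\gamma>1$. There are $\delta>0$ and a finite set $\mathcal S\subset\mathbb Q$ for which the following problem is NP-hard: given $X\in\mathcal S^{n\times p}$ with $n=\gamma p$, approximate the maximum of (1), with $\rho_r=1/2$ and $\rho_c=p/2$, to within $\delta np$.*

*Proof.* See Supplementary Materials, Section S5.

Since $\ell$ is easy to evaluate, finding estimates with this accuracy is hard as well. The proof constructs a small block of data whose likelihood has two maximizers. One copy is placed at each vertex of a graph, and weak couplings make neighboring copies prefer different maximizers. The maximum likelihood then encodes the size of a maximum cut.

## 5. Discussion

Theorems 1–4 classify all four TRCM penalty types at every aspect ratio. For the practitioner, sparsity on the shorter side together with ridge shrinkage on the longer side gives a well-defined estimate that needs no restarts.

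Allen and Tibshirani suggest that convergence to inferior stationary points may explain why $L_2{:}L_2$ penalties performed best in their simulations. Their mixed-penalty experiments use either $50\times50$ matrices or $100\times10$ matrices with $L_2{:}L_1$ penalties. All of these satisfy Theorem 3(a). In those experiments, the TRCM covariance step of their one-step imputation method therefore has no inferior stationary points.

Allowing constraints in $Q$ also covers some related models. Placing $N$ replicates side by side and requiring $B=I_N\otimes\Delta^{-1}$ extends Theorem 1 and the rates of Theorem 2 to replicated data with $n\ge Np$, with $Np$ in place of $p$.

Our results concern a complete, or already imputed, data matrix, and do not cover the observed-data likelihood with missing entries. Theorem 2 counts sweeps with exactly solved subproblems. Theorems 3 and 4 are worst-case statements, so they leave room for guarantees under a sampling model.

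## Supplementary Materials: Proofs

### S1. Proof of Theorem 1

The first lemma is essentially the convexity result in Diggavi and Cover (2001). We prove it because we also need its equality case.

**Lemma 1.** *Let $T$ have $p$ columns, and let $C\succeq0$ satisfy $TT^T+C\succ0$. Then*
$$
B\mapsto\log|TBT^T+C|-\log|B|
$$
*is convex on $B\succ0$. Its Hessian is positive definite if $C\succ0$. If $\ker C$ is spanned by $z$, its Hessian vanishes only in directions proportional to $BT^Tzz^TTB$.*

*Proof.* For a symmetric direction $H$, put
$$
\tilde H=B^{-1/2}HB^{-1/2},\qquad N=B^{1/2}T^T(TBT^T+C)^{-1}TB^{1/2}.
$$
In an eigenbasis of $N$, with eigenvalues $\sigma_i$, the second derivative is
$$
\operatorname{tr}\tilde H^2-\operatorname{tr}(N\tilde HN\tilde H)=\sum_{i,j}(1-\sigma_i\sigma_j)\tilde H_{ij}^2.
$$
The nonzero $\sigma_i$ are the nonzero eigenvalues of $I-(TBT^T+C)^{-1}C$. Hence $0\le\sigma_i\le1$, and the eigenvalue one has multiplicity $\dim\ker C$. If $Cz=0$ and $z\ne0$, then $B^{1/2}T^Tz$ is a corresponding eigenvector. All three claims follow. ∎

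For $S\succeq0$, define
$$
\Psi(S)=\min_{A\succ0}\{-p\log|A|+\operatorname{tr}(AS)+2\rho_r\|A\|_F^2\}.
$$
The minimizer solves $pA^{-1}=S+4\rho_rA$, which gives (2). We claim that
$$
\Psi(S)=np(1-\log p)+\max_{C\succ0}\Big\{p\log|S+C|-\frac{\|C\|_F^2}{8\rho_r}\Big\}. \tag{3}
$$
To obtain "$\ge$", insert $2\rho_r\|A\|_F^2\ge\operatorname{tr}(AC)-\|C\|_F^2/(8\rho_r)$ and minimize over $A$. Equality holds when $C$ is $4\rho_r$ times the minimizer defining $\Psi(S)$, and this $C$ is positive definite.

Put $\psi(B)=\Psi(XBX^T)$. By (3) and Lemma 1, $\psi(B)-p\log|B|$ is an attained maximum of strictly convex functions, so it is strictly convex. The concavity claims follow because
$$
f(B):=-2\ell(\hat A(B),B)=\{\psi(B)-p\log|B|\}-(n-p)\log|B|+2Q(B).
$$
Since $\psi\ge\Psi(0)$ and $Q$ is admissible, the sublevel sets of $f$ are compact subsets of the positive definite cone. Thus $f$ has a unique minimizer $B^*$, and $(A^*,B^*)$ is the unique maximizer of $\ell$.

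It remains to exclude other stationary points. Fix $B'\succ0$ and write
$$
U(B):=-2\ell(\hat A(B'),B)=a(B)-n\log|B|+2Q(B).
$$
Here $a$ is affine, $a\ge\psi$ and $a(B')=\psi(B')$. The smooth function $a-p\log|\cdot|$ touches the convex function $\psi-p\log|\cdot|$ from above at $B'$. Its gradient there is therefore the unique subgradient of the latter. The subgradient inequality rearranges to $a(B)\le\psi(B)+pD(B,B')$, that is,
$$
U(B)\le f(B)+pD(B,B').
$$
Let $B^+$ minimize $U$. Then $n(B^+)^{-1}$ is a subgradient of $a+2Q$ at $B^+$, which gives $U(B)\ge U(B^+)+nD(B,B^+)$. Combining the two bounds,
$$
U(B^+)+nD(B,B^+)\le f(B)+pD(B,B')\qquad\text{for all }B\succ0. \tag{4}
$$
At a stationary point $(\hat A(B'),B')$ we have $B^+=B'$ and $U(B^+)=f(B')$. Since $n\ge p$, (4) yields $f(B')\le f(B)$ for all $B$. Hence $B'=B^*$. ∎

### S2. Proof of Proposition 1

Fix $B$, and put
$$
\Pi_n=I-\frac{\mathbf 1\mathbf 1^T}{n},\qquad \Pi_B=I-\frac{B\mathbf 1\mathbf 1^T}{\mathbf 1^TB\mathbf 1}.
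$$
Every residual $R=X-M$ satisfies $\Pi_nR\Pi_B=X_c\Pi_B=:R_B$, and $R_B$ is itself a residual. Both $\Pi_n$ and $B^{-1/2}\Pi_BB^{1/2}$ are orthogonal projections. Hence the ordered singular values of $R_BB^{1/2}$ are at most those of $RB^{1/2}$. Now $\Psi(S)$ is orthogonally invariant and nondecreasing in $S$. Therefore
$$
\tilde\psi(B):=\min_M\Psi(RBR^T)=\Psi(R_BBR_B^T).
$$

Let $T$ be $X_c$ with the row $\mathbf 1^T$ appended. For $C\succ0$, the Schur complement formula gives
$$
\log|R_BBR_B^T+C|-\log|B|=\big\{\log|TBT^T+(C\oplus0)|-\log|B|\big\}-\log(\mathbf 1^TB\mathbf 1).
$$
By Lemma 1, the term in braces is convex, and its Hessian vanishes only along $B\mathbf 1\mathbf 1^TB$. The function $-\log(\mathbf 1^TB\mathbf 1)$ is convex and has positive second derivative in that direction. By (3), $\tilde\psi-p\log|\cdot|$ is strictly convex. As in S1, the profile objective has a unique minimizer $B^*$, and a global maximizer exists.

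Let $(M,A,B)$ be any stationary point. The equations for $\nu$ and $\mu$ give $RB\mathbf 1=0$ and $R^TA\mathbf 1=0$. By (2), $A^{-1}$ preserves $\ker(RBR^T)=\ker R^T$, so $R^T\mathbf 1=0$. Thus $R=\Pi_nR\Pi_B=R_B$, and $(M,A)$ is jointly optimal for this $B$.

Holding $(M,A)$ fixed now gives an affine majorant of $\tilde\psi$ that touches it at $B$. The proof of (4) applies unchanged and gives $B=B^*$. This determines $R$, $M$ and $A$. ∎

### S3. Proof of Theorem 2

Put $e_t=2\{\ell(A^*,B^*)-\ell(A^{(t)},B^{(t)})\}$, which is nonnegative and nonincreasing. Taking $B=B^*$ in (4) gives
$$
e_t+nD_t\le pD_{t-1}.
$$
This proves the bound on $D_t$. Multiplying the $j$th inequality by $(n/p)^{j-1}$ and summing gives $\sum_{j=1}^t(n/p)^{j-1}e_j\le pD_0$, which proves the bound on $\ell$. In particular, $f(B^{(t)})\to\min f$. Compactness of the sublevel sets, uniqueness and continuity of $\hat A$ give convergence of the iterates.

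For the $L_1$ penalty, stationarity reads
$$
n(B^*)^{-1}=X^TA^*X+2\rho_cZ,
$$
where $Z_{ii}=1$ and $\operatorname{tr}(ZB^*)=\|B^*\|_1$. Put $b=n/(2\rho_c)$. Multiplying by $B^*$ and taking traces gives $\operatorname{tr}B^*\le pb$. Taking traces directly, and using $A^*\preceq\sqrt{p/(4\rho_r)}\,I$ from (2), gives $b\operatorname{tr}\{(B^*)^{-1}\}/p\le e^{\Lambda_0}$. By the arithmetic–geometric mean inequality,
$$
D(B^*,bI)\le\log|b(B^*)^{-1}|\le p\Lambda_0.\qquad∎
$$

### S4. Proof of Theorem 3

Theorem 1 gives (a)⇒(b). A global maximizer always exists, because the trace term is nonnegative and the remaining terms of $-\ell$ have compact sublevel sets. Hence (b)⇒(c). We show that (c) fails when (a) fails. The preliminaries below are used again in S5.

**Normalization.** Let $q_r=1$, $q=q_c$, $\gamma=n/p$, $\rho_r=1/2$ and $\rho_c=p\rho/2$. Then $-2\ell(pA,B)/p=F(A,B)-n\log p$, where
$$
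F(A,B)=-\log|A|-\gamma\log|B|+\operatorname{tr}(AXBX^T)+\|A\|_1+\rho\|B\|_q^q. \tag{5}
$$
Zero rows and columns of $X$ decouple. Indeed, deleting the corresponding off-diagonal entries of $A$ and $B$ leaves the trace unchanged, cannot increase the penalties and, by Fischer's inequality, cannot decrease the determinants.

**Graphical lasso duality.** For $S\succeq0$ of order $k$, let
$$
\Phi(S)=\min_{A\succ0}\{-\log|A|+\operatorname{tr}(AS)+\|A\|_1\}-k.
$$
This is nondecreasing in the semidefinite order. We use the dual bound of Banerjee, El Ghaoui and d'Aspremont (2008):
$$
\Phi(S)\ge\log|W|\qquad\text{if }W\succ0\text{ and }\max_{i,j}|W_{ij}-S_{ij}|\le1. \tag{6}
$$
It follows from $\operatorname{tr}(AS)+\|A\|_1\ge\operatorname{tr}(AW)$. Suppose also that $W_{ij}-S_{ij}$ equals the sign of $(W^{-1})_{ij}$ wherever the latter is nonzero. Then equality holds in (6), and $W^{-1}$ is the unique minimizer.

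Given a vector $x$, write $\phi(b)=\Phi(bxx^T)$ for $b\ge0$, and let $A(b)=W(b)^{-1}$ be the minimizer. The function $\phi$ is concave, and $\phi'(b)=x^TA(b)x$ wherever it is differentiable.

**Lemma 2.** *Let $\gamma>1$. Suppose that $\phi$ is nonnegative, nondecreasing and $C^1$, that $\phi(b)=\log b+O(1)$ as $b\to\infty$, and that $\beta\phi'(\beta)\ge\gamma$ for some $\beta>0$. Then, for some $\rho>0$, the function $\phi(b)-\gamma\log b+\rho b^q$ has global minimizers in both $(0,\beta)$ and $(\beta,\infty)$.*

*Proof.* Let $m_-(\rho)$ and $m_+(\rho)$ be its minima over $(0,\beta]$ and $[\beta,\infty)$. Both are attained. They are concave, hence continuous, in $\rho>0$. For large $\rho$ the function increases on $[\beta,\infty)$, so $m_-\le m_+$. As $\rho\to0$, we have $m_+\to-\infty$ while $m_-\ge-\gamma\log\beta$. Thus $m_-=m_+$ for some $\rho$. The derivative at $\beta$ is positive, so $\beta$ is not a global minimizer. ∎

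Take $x=\mathbf 1\in\mathbb R^n$. The equality conditions in (6) give
$$
W(b)=(1+b)I\quad(b\le1),\qquad W(b)=2I+(b-1)\mathbf 1\mathbf 1^T\quad(b\ge1).
$$
Hence $\phi=\log|W|$ is $C^1$, with $\phi'(1)=n/2$ and $\phi(b)=\log b+O(1)$ at infinity.

**The case $n>p$, $q_r=1$.** Let $X$ have first column $\mathbf 1$ and all other columns zero. Minimizing (5) over everything except $b=B_{11}$ leaves $\phi(b)-\gamma\log b+\rho b^q$ plus a constant. Since $p\ge2$, we have $\phi'(1)\ge\gamma$. For a suitable $\rho$, Lemma 2 gives minimizers $b_0<1<b_1$. The matrix $A(b_0)$ is diagonal, whereas $A(b_1)$ has no zero entries. The two Kronecker products therefore differ.

**The case $n=p$, $q_r=q_c=1$.** Take $\rho=1$ and $X=2\cdot\mathbf 1\mathbf 1^T$, so that $F(A,B)=F(B,A)$. A minimizer has the form $(A(\beta),A(\alpha))$, with $\alpha=4\phi'(\beta)$ and $\beta=4\phi'(\alpha)$. If $\beta\le1$, then $\alpha\ge2n$. Thus $\max(\alpha,\beta)>1$.

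If $\alpha\ne\beta$, the matrices $A(\alpha)$ and $A(\beta)$ are not proportional. Exchanging them gives a minimizer with a different Kronecker product.

If $\alpha=\beta$, both factors equal
$$
H_a=\tfrac12I+\big(a-\tfrac12\big)\mathbf 1\mathbf 1^T/n
$$
for some $0<a<1/2$. In this range, $\|H_a\|_1=n-1-(n-2)a$. For small $t\ne0$, passing to $(H_{ae^t},H_{ae^{-t}})$ changes $F$ by $-2(n-2)a(\cosh t-1)\le0$. This again gives a minimizer with a different Kronecker product. ∎

### S5. Proof of Theorem 4

We use the following consequence of Berman and Karpinski (1999). There is $\eta_0>0$ such that it is NP-hard to approximate, to within $\eta_0m$, the maximum cut size $\operatorname{mc}(G)$ of a 3-regular graph $G$ with $m$ vertices.

We work with (5) for $\rho=1$. Until the last step, $\gamma$ is a fixed coefficient that need not equal the aspect ratio of the data.

#### S5.1. A block with two minimizers

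Put $L=\lceil20\gamma\rceil$, $k=L+1$ and $x=(3,1,\dots,1)^T\in\mathbb R^k$. Call the first coordinate the hub and the others leaves. For $0\le b\le1/3$,
$$
W(b)=\operatorname{diag}(1+9b,1+b,\dots,1+b).
$$
For $b\ge1/3$, $W(b)$ is the covariance matrix of $(\zeta_0,\kappa\zeta_0+\zeta_1,\dots,\kappa\zeta_0+\zeta_L)$, where the $\zeta_j$ are independent and
$$
\kappa=\frac{3b-1}{1+9b},\qquad\operatorname{Var}\zeta_0=1+9b,\qquad\operatorname{Var}\zeta_j=\omega:=\frac{16b}{1+9b}\quad(j\ge1).
$$
Closed forms of this kind for tree-structured solutions are studied by Fattahi and Sojoudi (2019). To verify this one, put $Z(b)=W(b)-bxx^T$, which has unit diagonal.

For $b\le1/3$, the off-diagonal entries of $Z(b)$ are $-3b$ and $-b$. For $b\ge1/3$, its hub–leaf entries are $-1$ and its leaf–leaf entries are $(1-7b)/(1+9b)$. The corresponding entries of $W(b)^{-1}$ are then $-\kappa/\omega\le0$ and $0$. The equality conditions in (6) hold in both ranges. Moreover,
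$$
Z_{ii}(b)=1,\qquad-1\le Z_{ij}(b)\le0\quad(i\ne j). \tag{7}
$$
The function $\phi=\log|W|$ is $C^1$, and
$$
s(b):=b\phi'(b)=\begin{cases}\dfrac{9b}{1+9b}+\dfrac{Lb}{1+b},&b\le1/3,\\[2mm]1+\dfrac{L-1}{1+9b},&b\ge1/3.\end{cases}
$$
Thus $s$ increases strictly from $0$ to $(L+3)/4$ and then decreases strictly to $1$. Also, $\phi(b)=\log b+O(1)$ at infinity.

For a nonzero $y\in\mathbb R^l$ and $b>0$, define
$$
g(b)=\min\{-\gamma\log|B|+\|B\|_q^q:\ B\succ0,\ y^TBy=b\},\qquad h=\phi+g.
$$
The function $g$ is finite and convex, and it tends to infinity at $0$ and at $\infty$. For the data $xy^T$, the minimum of $F$ subject to $y^TBy=b$ is $k+h(b)$.

**Lemma 3.** *There is a $y$ for which $h$ has exactly two global minimizers, $b_0<1/3$ and $b_1\ge1$. If $\gamma>1$, it is a positive scalar. If $\gamma=q=1$, it is an integer multiple of $x$.*

*Proof.* Let $\gamma>1$. For scalar $y$, we have $g(b)=-\gamma\log b+y^{-2q}b^q$ up to a constant. Lemma 2 with $\beta=1/3$ supplies a $y$ with minimizers on both sides of $1/3$. Consider
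$$
bh'(b)=s(b)-\gamma+qy^{-2q}b^q.
$$
On $(0,1/3]$ this is strictly increasing, so it has at most one zero. On $[1/3,\infty)$ it is strictly convex, so it has at most two zeros, and if there are two, the first is a strict local maximum of $h$. Hence there are exactly two minimizers. Finally, $s(b_1)<\gamma$ gives $1+9b_1>(L-1)/(\gamma-1)>20$.

Now let $\gamma=q=1$ and $y=dx$. For the symmetric data $dxx^T$, a minimizer of $F$ has the form $(A(\beta),A(\alpha))$, where
$$
\alpha=d^2\phi'(\beta),\qquad\beta=d^2\phi'(\alpha),\qquad\text{so that}\quad s(\alpha)=s(\beta)=\alpha\beta/d^2.
$$
By symmetry, the minimizers of $h$ are exactly the numbers $\alpha,\beta$ arising from such pairs. We may assume $\alpha\le\beta$. Then $\beta\ge d^2\phi'(\beta)$, so $\beta\to\infty$ as $d\to\infty$, uniformly over these pairs. Take $d$ large enough that $\beta\ge1$.

Suppose $\alpha=\beta$. The optimality of $A(a)$ gives $g(d^2\phi'(a))=k+\phi(a)-a\phi'(a)$. We have $\phi''<0$ near $\beta$, and differentiating twice yields
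$$
h''(\beta)=\phi''(\beta)-\frac1{d^4\phi''(\beta)}.
$$
The relations $s'(\beta)<0$ and $\beta=d^2\phi'(\beta)$ give $d^2\phi''(\beta)<-1$. Hence $h''(\beta)<0$, a contradiction.

So $\alpha<\beta$, and $s(\alpha)=s(\beta)$ forces $\alpha<1/3$. Solving for $\beta$ gives
$$
\beta=\frac{L-s(\alpha)}{9\{s(\alpha)-1\}},\qquad\frac1{d^2}=\frac{9s(\alpha)\{s(\alpha)-1\}}{\alpha\{L-s(\alpha)\}}.
$$
As $d\to\infty$, $\alpha$ tends uniformly to the point $\alpha_1\in(0,1/3)$ where $s=1$. The last expression has positive derivative at $\alpha_1$, so it is injective nearby. For a large integer $d$, the pair $\alpha<\beta$ is therefore unique. ∎

Fix this $y$. Write $h^*=\min h$ and $A_z=A(b_z)$ for $z=0,1$.

#### S5.2. An interaction that favors different minimizers

For $e,w\in\mathbb R^k$, define the symmetric function
$$
J(b,b')=b'\,e^TA(b)e+b\,e^TA(b')e+\tfrac23\{b\,x^TA(b)w+b'\,x^TA(b')w\},
$$
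and write $J_{zz'}=J(b_z,b_{z'})$.

**Lemma 4.** *There are $e$, $w$ and $\tau>0$ such that $x^TA_0e=x^TA_1e$ and $J_{00}=J_{11}=J_{01}+\tau$.*

*Proof.* Evaluate $\kappa$ and $\omega$ at $b_1\ge1$, so that $\kappa\ge1/5$ and $\omega<16/9$. For $u=(-L\kappa,1,\dots,1)^T$,
$$
u^TW(b_1)u=L\omega<\tfrac{16}9L<\tfrac95L\le L(1+L\kappa^2)=u^Tu\le u^TW(b_0)u.
$$
Thus $W(b_1)\not\succeq W(b_0)$. Inversion reverses the semidefinite order, so $\Gamma=A_1-A_0$ satisfies $e_0^T\Gamma e_0>0$ for some $e_0$. On the other hand, $x^T\Gamma x=\phi'(b_1)-\phi'(b_0)<0$. The vector
$$
e=e_0-\frac{x^T\Gamma e_0}{x^T\Gamma x}\,x
$$
therefore satisfies $x^T\Gamma e=0$ and $e^T\Gamma e\ge e_0^T\Gamma e_0>0$. For every $w$,
$$
J_{00}+J_{11}-2J_{01}=2(b_1-b_0)e^T\Gamma e=:2\tau>0.
$$
A leaf coordinate of $b_0A_0x$ equals $b_0/(1+b_0)<1/4$. The same coordinate of $b_1A_1x$ equals $b_1(1-3\kappa)/\omega=1/4$. Hence $J_{11}-J_{00}$ is a nonconstant affine function of $w$, and we choose $w$ to make it zero. ∎

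#### S5.3. Coupling the blocks

Let $G$ be 3-regular on $m$ vertices. Let $K$ be an antisymmetric $m\times m$ matrix with entries $\pm1$ on the edges and zero elsewhere, so that $\|K\|_{\rm op}\le3$. For $\varepsilon>0$, take any vectors satisfying
$$
\|x_\varepsilon-x-\varepsilon^2w\|_2\le\varepsilon^3,\qquad\|e_\varepsilon-\varepsilon e\|_2\le\varepsilon^3. \tag{8}
$$
Define
$$
Y=I_m\otimes x_\varepsilon+K\otimes e_\varepsilon,\qquad X_G=Y(I_m\otimes y^T)\in\mathbb R^{mk\times ml}.
$$

**Lemma 5.** *For every $\eta>0$ there is $\varepsilon>0$ such that, for all $G$ and all choices in (8), the function (5) with data $X_G$ satisfies*
$$
\Big|\min F-m(k+h^*)-\varepsilon^2\big\{\tfrac32mJ_{00}-\tau\operatorname{mc}(G)\big\}\Big|\le\eta\varepsilon^2m.
$$

*Proof.* Below, $c$, $C$ and $c_0$ are positive constants independent of $G$, $m$, $\varepsilon$ and the matrix being optimized. The values of $c$ and $C$ may change. Blocks are indexed by the vertices $u,v$. By Lemma 4,
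$$
J_G:=\min_{z\in\{0,1\}^m}\sum_{uv\in G}J_{z_uz_v}=\tfrac32mJ_{00}-\tau\operatorname{mc}(G),
$$
where the sum runs over the edges.

*Step 1: the upper bound.* Given $z$, take $A=\bigoplus_uA_{z_u}$. Take $B$ block diagonal, with its $u$th block attaining $g(b_{z_u})$. The trace term equals
$$
\sum_u\Big\{b_{z_u}x_\varepsilon^TA_{z_u}x_\varepsilon+\sum_{v\sim u}b_{z_v}e_\varepsilon^TA_{z_u}e_\varepsilon\Big\}.
$$
Expanding by (8) and minimizing over $z$ gives
$$
\min F\le m(k+h^*)+\varepsilon^2J_G+C\varepsilon^3m.
$$

*Step 2: reduction to a bounded $m\times m$ matrix.* Given any $B\succ0$, let $R=(I\otimes y)^TB(I\otimes y)$. Write $R=\sum_u\lambda_u\xi_u\xi_u^T$ with orthonormal $\xi_u$, and put
$$
B_u=(\xi_u\otimes I_l)^TB(\xi_u\otimes I_l).
$$
Then $y^TB_uy=\lambda_u$, and $|B|\le\prod_u|B_u|$ by Fischer's inequality. Also $\sum_u\|B_u\|_q^q\le\|B\|_q^q$. For $q=2$ this follows from orthogonal invariance, and for $q=1$ from $\sum_u|\xi_u(v)\xi_u(v')|\le1$. Consequently,
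$$
F(A,B)\ge mk+\Phi(YRY^T)+\sum_ug(\lambda_u). \tag{9}
$$
Fix $\bar b\ge b_1$ such that $g$ is nondecreasing on $[\bar b,\infty)$. Replacing each $\lambda_u$ by $\min(\lambda_u,\bar b)$ cannot increase the right side of (9). It therefore suffices to bound that side for $0\prec R\preceq\bar bI$. On $[0,\bar b]$, both $W(b)$ and $A(b)$ are bounded and Lipschitz.

Let $r$ be the Frobenius norm of the off-diagonal part of $R$. The Hoffman–Wielandt (1953) inequality says that the eigenvalues of two symmetric matrices can be matched so that their Euclidean distance is at most the Frobenius distance of the matrices. Applying it to $R$ and its diagonal, we label the eigenvalues so that $\Lambda=\operatorname{diag}(\lambda_u)$ satisfies
$$
\|R-\Lambda\|_F\le2r. \tag{10}
$$

*Step 3: a dual feasible matrix.* Define
$$
\mathcal W=\sum_u\xi_u\xi_u^T\otimes W(\lambda_u),\qquad\mathcal W_0=\bigoplus_uW(\lambda_u).
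$$
Both have eigenvalues in $[c,C]$, and $\log|\mathcal W|=\sum_u\phi(\lambda_u)$. For any scalar function $\chi$,
$$
\|\chi(R)-\chi(\Lambda)\|_F^2=\sum_{u,v}\{\chi(\lambda_u)-\chi(\lambda_v)\}^2\xi_u(v)^2.
$$
Applying this to each Lipschitz entry of $W$, and using (10), gives $\|\mathcal W-\mathcal W_0\|_F\le Cr$.

Let $\mathcal W_{\rm off}$ consist of the off-diagonal blocks of $\mathcal W$. A leaf diagonal entry of $W(b)$ is $1+b$, so $\mathcal W_{\rm off}$ contains every off-diagonal entry of $R$. Hence
$$
r\le\|\mathcal W_{\rm off}\|_F\le Cr.
$$

The $(i,j)$ entry in block $(v,v')$ of $\mathcal W-R\otimes xx^T$ is
$$
\sum_u\xi_u(v)\xi_u(v')Z_{ij}(\lambda_u).
$$
For $v=v'$, its absolute value is at most $1$. For $v\ne v'$, the weights sum to zero and their absolute values sum to at most one. By (7), $Z_{ij}$ ranges in an interval of length at most one. The entry then has absolute value at most $1/2$.

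Fix a constant $\theta\in(0,1]$ small enough that all entries of $\theta\mathcal W$ are at most $1/4$ in absolute value. Put $V=\mathcal W-\theta\mathcal W_{\rm off}$. This is a convex combination of $\mathcal W$ and its block diagonal part. Its eigenvalues therefore lie in $[c,C]$, and
$$
\|V^{-1}-\mathcal W_0^{-1}\|_F\le Cr. \tag{11}
$$
The function $t\mapsto\log|\mathcal W-t\mathcal W_{\rm off}|$ has zero derivative at $t=1$, where the matrix is block diagonal. Its second derivative on $[0,1]$ is at most $-cr^2$. Integrating gives
$$
\log|V|\ge\sum_u\phi(\lambda_u)+c_0r^2. \tag{12}
$$

Let $E=YRY^T-R\otimes xx^T$, and let $P$ be its block diagonal part. Both have operator norm at most $C\varepsilon$. In the diagonal blocks, $V+P-YRY^T$ agrees with $\mathcal W-R\otimes xx^T$. In the other blocks, its entries are bounded by $1/2+1/4+C\varepsilon$. For small $\varepsilon$, the matrix $V+P$ is thus feasible in (6), and Taylor's formula gives
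$$
\Phi(YRY^T)\ge\log|V|+\operatorname{tr}(V^{-1}P)-C\|P\|_F^2. \tag{13}
$$

*Step 4: expansion of the dual bound.* Put $t_u=(KR)_{uu}$. Antisymmetry of $K$ gives $\sum_ut_u=0$, and the degree bound gives $\sum_ut_u^2\le3r^2$. The $u$th block of $P$ is
$$
R_{uu}(x_\varepsilon x_\varepsilon^T-xx^T)+t_u(e_\varepsilon x_\varepsilon^T+x_\varepsilon e_\varepsilon^T)+(KRK^T)_{uu}e_\varepsilon e_\varepsilon^T.
$$
Let $P_0$ be block diagonal with blocks
$$
\varepsilon t_u(ex^T+xe^T)+\varepsilon^2\Big\{\lambda_u(wx^T+xw^T)+\sum_{v\sim u}\lambda_v\,ee^T\Big\}.
$$
By (8) and (10),
$$
\|P-P_0\|_F\le C(\varepsilon^2r+\varepsilon^3\sqrt m),\qquad\|P\|_F\le C(\varepsilon r+\varepsilon^2\sqrt m).
$$
Combine these with (11), with $\|\mathcal W_0^{-1}\|_F\le C\sqrt m$ and with $\varepsilon^2r\sqrt m\le\varepsilon r^2+\varepsilon^3m$. This gives
$$
\operatorname{tr}(V^{-1}P)-C\|P\|_F^2\ge\operatorname{tr}(\mathcal W_0^{-1}P_0)-C(\varepsilon r^2+\varepsilon^3m). \tag{14}
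$$
Since $G$ is 3-regular,
$$
\operatorname{tr}(\mathcal W_0^{-1}P_0)=2\varepsilon\sum_ut_u\,x^TA(\lambda_u)e+\varepsilon^2\sum_{uv\in G}J(\lambda_u,\lambda_v). \tag{15}
$$

Let $d_u\le\bar b$ be the distance from $\lambda_u$ to $\{b_0,b_1\}$. By Lemma 4, $|x^TA(\lambda_u)e-x^TA_0e|\le Cd_u$. Because $\sum_ut_u=0$, the first term of (15) is at least
$$
-C\varepsilon r\Big(\sum_ud_u^2\Big)^{1/2}\ge-\frac{c_0}2r^2-C\varepsilon^2\sum_ud_u.
$$
Since $J$ is Lipschitz, the second term is at least $\varepsilon^2J_G-C\varepsilon^2\sum_ud_u$. For small $\varepsilon$, the term $c_0r^2$ in (12) absorbs all negative multiples of $r^2$. From (9) and (12)–(15),
$$
\min F\ge mk+m\inf_{0<b\le\bar b}\big\{h(b)-C\varepsilon^2\operatorname{dist}(b,\{b_0,b_1\})\big\}+\varepsilon^2J_G-C\varepsilon^3m.
$$
By Lemma 3, $h-h^*$ is bounded away from zero outside any neighborhood of $\{b_0,b_1\}$. The infimum is therefore $h^*-o(\varepsilon^2)$, and it does not involve $G$. Together with Step 1, this proves the lemma. ∎

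#### S5.4. Completion of the reduction

Apply Lemma 5 with $\eta=\tau\eta_0/3$, and fix the resulting $\varepsilon$. Since $y$ is a scalar or an integer vector, we can choose $x_\varepsilon$ and $e_\varepsilon$ in (8) so that $x_\varepsilon y^T$ and $e_\varepsilon y^T$ are rational. The entries of $X_G$ then lie in a finite set $\mathcal S\subset\mathbb Q$ that contains zero and does not depend on $G$.

Write $\gamma=\gamma_1/\gamma_2$ with positive integers $\gamma_1,\gamma_2$. Since $l\le k$, we can pad $X_G$ with zeros to have $n=\gamma_1km$ rows and $p=\gamma_2km$ columns. By the decoupling noted after (5), each added row increases $\min F$ by $1$, and each added column changes it by $\min_{b>0}(b^q-\gamma\log b)$. For the padded matrix,
$$
\max\ell=-\frac p2(\min F-n\log p).
$$

Set $\delta=\varepsilon^2\tau\eta_0/(6\gamma_1k)$. An approximation of $\max\ell$ to within $\delta np$ determines $\min F$ to within $\varepsilon^2\tau\eta_0m/3$. Lemma 5 then determines $\operatorname{mc}(G)$ to within $2\eta_0m/3$. Replacing the fixed real constants and $\log p$ by rational approximations of sufficient constant accuracy adds an error of at most $\eta_0m/3$. The reduction takes polynomial time, which proves Theorem 4. ∎
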